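\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathit{opt}}

\title{Crane Scheduling with Energy Saving:\\
Single-Exponential Algorithms and a Sharp Length Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crane with a flywheel can reuse the energy of a lowered container if the next lift takes place within a distance $e$, the energy buffer. Gao, Jaehn, Li, Ma and Zhang showed that a minimum-energy order of $n$ jobs for one crane on a line of integer slots can be found in $O(n^{4k}k^{O(k)})$ time, where $k=\max\{e,\ell\}$ and $\ell$ is the largest processing length. In this paper, we improve both the running time and the parameter. First, we give an exact algorithm running in $O(n\log n)+2^{O(k)}n$ time. Then, we show that neither the buffer nor the lengths need to be bounded: the problem can be solved in $2^{O(d)}n^{O(1)}$ time, where $d=\max\{\ell-e,0\}$. In particular, it is polynomially solvable whenever no job is longer than the buffer. Finally, we prove that for every fixed $\varepsilon>0$ the problem is strongly NP-hard when $\ell\le(1+\varepsilon)e$, and that under the Exponential Time Hypothesis it cannot be solved in $2^{o(k)}n^{O(1)}$ or $2^{o(d)}n^{O(1)}$ time.
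\end{abstract}

\section{Introduction}
\label{sec:intro}

Gantry cranes in a container yard spend much of their energy on lifting. A flywheel can recover energy while a container is lowered \cite{flynn}, but it holds that energy only briefly. The saving therefore depends on the order of the jobs: a lift is cheap only if it takes place close to the previous drop.

Gao et al.\ \cite{gao} turned this observation into a scheduling problem. A single crane moves $n$ containers along a line of slots. Each lift costs one unit, unless it happens within distance $e$ of the preceding drop. Let $\ell$ be the largest distance that a container is moved, and let $k=\max\{e,\ell\}$. Their main result \cite[Theorem~7]{gao} is an exact dynamic programming (DP) algorithm with running time $O(n^{4k}k^{O(k)})$, which is polynomial when both $e$ and $\ell$ are constants. They also solved the case $e=0$ and the case of an acyclic succession digraph in polynomial time, gave an $O(2^nn^2)$ algorithm for all instances, and asked about the hardness of the general problem. We know of no later improvement of these bounds.

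Two other lines of research are close to this problem. The first concerns closed tours through jobs on a line. Gilmore and Gomory \cite{gg} minimized the total empty travel by patching together the cycles of a sorted assignment. Burdyuk and Trofimov \cite{bt} extended the patching theory to permuted Monge matrices; see also Gilmore et al.\ \cite{gls} and Burkard et al.\ \cite{bdw}. Vairaktarakis \cite{vair} proved that the bottleneck version of the Gilmore--Gomory problem, a closed-tour relative of ours, is NP-complete. The second line concerns tours that visit the same places many times. Cosmadakis and Papadimitriou \cite{cp} split such a tour into a small connected part and a transportation problem. Kowalik et al.\ \cite{kowalik} and Mannens et al.\ \cite{mannens} showed that some optimal tour stays close to an optimal flow. Mannens et al.\ also proved that, under the Exponential Time Hypothesis (ETH), the many-visits travelling salesman problem has no $f(w)n^{o(w)}$ algorithm on graphs of treewidth $w$. Small width alone is thus not enough to remove $k$ from the exponent of $n$, and we have to use the order of the slots.

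We prove three results for the model of \cite{gao}. Both algorithms are exact and deterministic.
\begin{itemize}
\item The problem can be solved in $O(n\log n)+2^{O(k)}n$ time (Theorem~\ref{thm:linear}). For every fixed $k$, this is linear time after sorting, instead of $O(n^{4k})$.
\item The problem can be solved in $2^{O(d)}n^{O(1)}$ time, where $d=\max\{\ell-e,0\}$ (Theorem~\ref{thm:excess}). This is our main result. It gives polynomial time whenever $\ell\le e+O(\log n)$, however large $e$ and $\ell$ are.
\item For every fixed $\varepsilon>0$, the problem is strongly NP-hard when $\ell\le(1+\varepsilon)e$, and under ETH it has no $2^{o(k)}n^{O(1)}$ or $2^{o(d)}n^{O(1)}$ algorithm (Theorem~\ref{thm:hard}). Hardness for unrestricted lengths is to be expected from \cite{vair}. The point here is that it starts as soon as the bound on $\ell/e$ is a constant above~$1$.
\end{itemize}
Both algorithms handle connectivity by the rank-based method of Bodlaender et al.\ \cite{bckn}. What makes this method applicable are two new structural facts, Lemmas~\ref{lem:skeleton} and~\ref{lem:normal}.

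\medskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:form} defines the problem. Section~\ref{sec:conn} restates it as a connectivity problem and sets up a common DP framework. Sections~\ref{sec:linear} and~\ref{sec:excess} present the algorithms for the parameters $k$ and $d$. Section~\ref{sec:hard} gives the lower bounds, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

\section{Problem Formulation}
\label{sec:form}

The storage area consists of the slots $1,\dots,\eta$. We are given an integer energy buffer $e\ge0$ and a set $J$ of $n\ge1$ jobs. Job $j$ moves a container from its origin slot $s_j$ to its destination slot $t_j$, and its processing length is $l_j=|s_j-t_j|$. Several jobs may use the same slots. The energy consumption of an order $j_1,\dots,j_n$ is
\[
1+\bigl|\{\,i<n : |s_{j_{i+1}}-t_{j_i}|>e\,\}\bigr|,
\]
and we look for an order attaining the minimum, $\opt$. Throughout, we write
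\[
P=\{s_j,t_j: j\in J\},\qquad \ell=\max_j l_j,\qquad k=\max\{e,\ell\},\qquad d=\max\{\ell-e,0\}.
\]
We call $d$ the \emph{excess length}. Arithmetic on slot numbers takes unit time.

We regard the origin and the destination of each job as two \emph{tokens} lying at their slots, and call them \emph{mates}. A \emph{link} joins a destination to an origin at distance at most $e$. A \emph{linking} is a set of links with no token in common. The jobs and the links of a linking form disjoint paths and cycles.

The cycles are the source of difficulty, even when $\ell\le e$. Consider $e=1$ and the jobs $2\to3$, $4\to5$ and $6\to7$. The only linking with three links joins every job to itself and saves nothing. The optimal order uses just two links and consumes one unit.

\section{Relationship to Rooted Connectivity}
\label{sec:conn}

In this section, we express the energy consumption through the connectivity of a graph, and then describe the kind of DP that we will use twice.

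\subsection{The Two-level Graph with a Root}

We add a root to the two-level graph of \cite{gao}. The graph $G$ has a vertex $a_x$ for every slot $x$ containing an origin, a vertex $b_x$ for every slot $x$ containing a destination, and an isolated root $\rho$. The vertex $a_x$ \emph{holds} the origins at $x$, and $b_x$ holds the destinations at $x$. Every job $j$ gives an edge $a_{s_j}b_{t_j}$.

For a linking $M$, we obtain $G(M)$ from $G$ by adding an edge between the vertices of the two tokens of each link, and an edge between $\rho$ and the vertex of each unlinked token. The following is a rooted form of \cite[Lemma~5]{gao}; see Appendix~\ref{app:euler}.

\begin{lemma}\label{lem:euler}
We have $\opt=\min\{n-|M| : G(M)\text{ is connected}\}$. If $G(M)$ is connected, an order consuming at most $n-|M|$ units can be computed from it in linear time.
\end{lemma}

\subsection{Dynamic Programming with Connectivity}

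\begin{definition}\label{def:sweep}
A \emph{sweep} is an acyclic digraph of \emph{states} and \emph{transitions}, with a start state and a final state. Every transition has a non-negative integer cost and adds some edges on the vertex set of $G$. Every state $\nu$ has a set $T(\nu)\ni\rho$ of \emph{active} vertices, and only $\rho$ is active in the final state. We require the following.
\begin{enumerate}
\item Every path from the start to the final state adds all edges of $G$, up to parallel copies.
\item On every path, a vertex that receives an edge before $\nu$, and receives an edge or is active after $\nu$, belongs to $T(\nu)$.
\end{enumerate}
The sweep has \emph{width} $w$ if each $T(\nu)$ comes with a partition into at most $w$ classes such that, on every path from the start to $\nu$, the added edges connect all vertices of each class. A path from the start to the final state is \emph{accepting} if its edges connect all vertices of $G$.
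\end{definition}

\begin{lemma}\label{lem:sweep}
A cheapest accepting path in a sweep of width $w$ can be found in $2^{O(w)}N^{O(1)}$ time per state and transition, where $N$ bounds the number of active vertices of a state and the number of edges added by a transition.
\end{lemma}

This is a direct application of \cite{bckn}; see Appendix~\ref{app:sweep}. Note that $N$ may be much larger than $w$. We will need this in Section~\ref{sec:excess}.

\section{When Energy Buffer and Processing Lengths are Small}
\label{sec:linear}

In this section, we keep the parameter $k$ of \cite{gao} and remove it from the exponent of $n$.

\begin{theorem}\label{thm:linear}
An optimal solution to the crane scheduling problem can be found in $O(n\log n)+2^{O(k)}n$ time, where $k=\max\{e,\ell\}$.
\end{theorem}

The idea is to let the DP choose only a sparse set of links that secures connectivity, and to leave all other links to a greedy rule. The greedy rule has to remember a single integer. We show that only $O(k)$ values of this integer need to be considered at each slot.

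After sorting, we shorten every distance larger than $k+1$ between consecutive slots of $P$ to $k+1$. No job or link spans such a distance, so the problem is unchanged. We may thus assume $\eta\le 2n(k+1)$.

\subsection{Skeletons and Greedy Completion}

\begin{definition}
A \emph{skeleton} is a linking together with a set of \emph{reserved} unlinked tokens. Its linked and reserved tokens are \emph{used}, and the other tokens are \emph{free}. The skeleton is \emph{connected} if $G$ becomes connected when we add its links and join $\rho$ to the vertices of its reserved origins.
\end{definition}

To \emph{complete} a skeleton, we scan the free destinations from left to right and link each to the leftmost unlinked free origin within distance $e$, if there is one. This is Glover's rule \cite{glover}, which finds a maximum matching in a convex bipartite graph, so it makes as many links as possible on the free tokens. The reserved tokens stay unlinked. Hence completing a connected skeleton gives a linking $M$ for which $G(M)$ is connected.

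Let $\alpha_x$ and $\beta_x$ be the numbers of free origins and free destinations at slot $x$, taken as zero outside $[1,\eta]$. Let $v_x$ and $\gamma_x$ be the numbers of unlinked free origins in $[x-e,x+e]$ just before and just after the scan handles slot $x$. These are always the rightmost free origins of the interval. Thus $\gamma_x=0$ for $x\le-e$, and
\begin{equation}\label{eq:greedy}
v_x=\min\Bigl\{\gamma_{x-1}+\alpha_{x+e},\ \sum_{y=x-e}^{x+e}\alpha_y\Bigr\},
\qquad
\gamma_x=\max\{v_x-\beta_x,\,0\}.
\end{equation}
The scan leaves $\max\{\beta_x-v_x,0\}$ free destinations at $x$ unlinked. Let $\gamma^\circ_x$ be the value of $\gamma_x$ for the empty skeleton, and let $K=16k+3$.

\begin{lemma}\label{lem:skeleton}
There is a connected skeleton whose completion has $n-\opt$ links and which satisfies the following.
\begin{enumerate}
\item No two of its links join the same two vertices, and every vertex holds at most one reserved token.
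\item For every $x$, at most $2K$ used tokens lie in $[x-3e,x+e]$.
\item For every $x$, we have $|\gamma_x-\gamma_x^\circ|\le 2K$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:skeleton}. The proximity bounds of \cite{kowalik,mannens} grow with the size of the connecting structure, which can be linear in $n$ here. We avoid this growth by reserving one origin \emph{and} one destination in each component. The effects of these two tokens cancel once the scan has passed the component.

\subsection{Dynamic Programming Approach}

We compute all $\gamma^\circ_x$ by \eqref{eq:greedy} and build a sweep with steps $x=1,\dots,\eta+2k+1$. In step $x$ we choose a subset of $\{a_y:|y-x|\le e\}$, whose members receive one skeleton link from $b_x$ each. We also decide whether to reserve an origin at $x$ and whether to reserve a destination at $x$. A choice is permitted only if enough unused tokens remain at the vertices concerned.

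\begin{definition}
A state after step $x$ consists of $x$ and the following data:
\begin{enumerate}
\item for each slot in $[x-3e,x+e]$, the numbers of origins and of destinations used so far, with total at most $2K$;
\item the value $\gamma_{x-2e}$, which must be within $2K$ of $\gamma^\circ_{x-2e}$.
\end{enumerate}
Its active vertices are $\rho$ and the vertices $a_y$ with $|y-x|\le k$.
\end{definition}

The start state has $x=0$ and all data zero. After the choices of step $x$, the numbers $\alpha_y$ for $y\le x-e$ and $\beta_y$ for $y\le x$ can no longer change. We can therefore evaluate \eqref{eq:greedy} at slot $x-2e$ and obtain the new data. If they violate one of the two bounds, we omit the transition.

The transition adds the job edges and the skeleton links at $b_x$, and the edge $\rho a_x$ if an origin at $x$ is reserved. Its cost is $\max\{\beta_{x-2e}-v_{x-2e},0\}$, plus one if a destination at $x$ is reserved. All states of the last step lead to the final state at no cost.

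\medskip
\noindent\textbf{Correctness.} The vertex $b_x$ receives edges only in step $x$, and $a_y$ only in steps $y-k,\dots,y+k$. So Definition~\ref{def:sweep} is satisfied. An accepting path describes a connected skeleton, and its cost is the number $n-|M|$ of unlinked destinations in the completion $M$. By Lemma~\ref{lem:euler}, it yields an order consuming at most this much energy. By Lemma~\ref{lem:skeleton}, some accepting path costs $\opt$.

\medskip
\noindent\textbf{Time Complexity.} A vector of at most $8k+2$ non-negative integers with sum at most $2K$ can be chosen in at most $\binom{2K+8k+2}{8k+2}=2^{O(k)}$ ways. There are at most $4K+1$ values of $\gamma_{x-2e}$ and at most $2^{2e+3}$ choices per state. With singleton classes, the width is at most $2k+2$, and each transition adds $O(k+1)$ distinct edges. Since there are $O((k+1)n)$ steps, Lemma~\ref{lem:sweep} proves Theorem~\ref{thm:linear}.

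\section{Crane Scheduling with Small Excess Length}
\label{sec:excess}

In this section, the buffer and the processing lengths may be arbitrarily large.

\begin{theorem}\label{thm:excess}
An optimal solution to the crane scheduling problem can be found in $2^{O(d)}n^{O(1)}$ time, where $d=\max\{\ell-e,0\}$. In particular, the problem is polynomially solvable if $\ell\le e$.
\end{theorem}

Now linearly many different jobs may cross one slot, so we cannot afford to stop at every slot. Instead, we group the tokens into blocks, each of which behaves like a single vertex. We show that in a suitable optimal solution, any three consecutive blocks are either so spread out that only jobs longer than $e$ can jump over them, or follow a fixed pattern. The DP stops in the first case and passes over the second.

\subsection{Transformation to Blocks}

We fix a sorted order of the $n$ destinations and one of the $n$ origins, breaking ties arbitrarily. Besides these \emph{real} tokens, we allow \emph{dummy} origins and destinations at the slots of $P$. They will stand for the paid lifts. The vertex of every dummy token is $\rho$.

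\begin{definition}
A \emph{segment} consists of equally many destinations and origins, real or dummy, listed by their slots as $\tau_f\le\dots\le\tau_g$ and $\sigma_f\le\dots\le\sigma_g$. It is a \emph{block} if there is a permutation $\pi$ of $\{f,\dots,g\}$ consisting of a single cycle such that $|\tau_q-\sigma_{\pi(q)}|\le e$ for all $q$. The \emph{gap} between the indices $q$ and $q+1$ is \emph{open} if $|\tau_q-\sigma_{q+1}|\le e$ and $|\tau_{q+1}-\sigma_q|\le e$, and \emph{closed} otherwise.
\end{definition}

\begin{definition}
A \emph{plan} is a sequence of blocks that contains every real token exactly once. It is \emph{connected} if $G$ becomes connected when we add, for each block, a star on the vertices of its tokens. It is \emph{sorted} if the concatenation of its blocks is a segment that lists the real tokens in the fixed orders.
\end{definition}

\begin{lemma}\label{lem:plan}
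The following statements hold.
\begin{enumerate}
\item Restricting a block to an interval of its indices gives a block. In particular, in a block $|\tau_q-\sigma_q|\le e$ for all $q$, and all gaps are open.
\item From a connected plan with $2p$ dummy tokens, an order consuming at most $p$ units can be computed in polynomial time.
\item There is a sorted connected plan with $2\cdot\opt$ dummy tokens.
\end{enumerate}
\end{lemma}

This lemma adapts classical subtour patching \cite{gg,bt,gls} to our setting. Appendix~\ref{app:plan} has a complete proof.

A \emph{cut} is a pair $z=(i,i')\in\{0,\dots,n\}^2$. The first $i$ real destinations and the first $i'$ real origins are \emph{processed} at $z$. Cuts are ordered componentwise. For $z\le z'$, a real token lies \emph{between} $z$ and $z'$ if it is processed at $z'$ but not at $z$.

\begin{lemma}\label{lem:cost}
Given cuts $z<z'$, we can decide in polynomial time whether the tokens between them form a block. We can also find, in polynomial time, a smallest nonempty set of dummy tokens with which they form a block, or report that none exists.
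\end{lemma}

See Appendix~\ref{app:cost} for the proof. We call the at most two blocks found in this way the \emph{cheapest blocks} between $z$ and $z'$.

\subsection{The Structure of an Optimal Plan}

Among the sorted connected plans with $2\cdot\opt$ dummy tokens, fix a plan $B_1,\dots,B_m$ with the fewest blocks. We number its tokens along the concatenation. Every block contains a real token, since otherwise deleting it would contradict Lemma~\ref{lem:plan}(2). Let $z_r$ be the cut at which exactly the real tokens of $B_1,\dots,B_r$ are processed, and let $z_r=(0,0)$ for $r\le0$.

\begin{definition}
A segment with first index $f$ and last index $g$ is \emph{wide} if $\sigma_g-\tau_f>e$ and $\tau_g-\sigma_f>e$.
\end{definition}

\begin{lemma}\label{lem:normal}
Let $X,Y,Z$ be three consecutive blocks of the fixed plan whose concatenation is not wide. Then $Y$ has no dummy token, and the gaps on both sides of $Y$ are closed.
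\end{lemma}

\begin{proof}
Let $f$ and $g$ be the first and the last index of $XYZ$. Mirroring the line interchanges the two inequalities in the definition of a wide segment. Reversing all jobs does the same, and also interchanges origins with destinations. We may therefore assume that $\sigma_g-\tau_f\le e$, and that $Y$ has a dummy destination if it has a dummy token at all. For $f\le f'\le g'\le g$ we then have
\begin{equation}\label{eq:long}
-e\le\sigma_{f'}-\tau_{f'}\le\sigma_{g'}-\tau_{f'}\le\sigma_g-\tau_f\le e .
\end{equation}
Merging two blocks keeps the plan connected and does not change the number of dummy tokens. So it suffices to show that a merger is possible whenever the conclusion fails.

Suppose that the gap between $X$ and $Y$, or between $Y$ and $Z$, is open. Let $f',\dots,g'$ be the indices of the two blocks at this gap. All gaps in this range are open, so we can link $\tau_{r+1}$ to $\sigma_r$ for $f'\le r<g'$. By \eqref{eq:long}, we can link $\tau_{f'}$ to $\sigma_{g'}$. This permutation is a single cycle, so the two blocks can be merged.

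Suppose that $Y$ has a dummy destination with index $q$, and let $g'$ be the last index of $Y$. Move this token to the slot $\tau_f$ and put it first among the destinations of $XY$. The concatenation stays sorted. In the old numbering, link $\tau_r$ to $\sigma_r$ for $f\le r<q$, and $\tau_{r+1}$ to $\sigma_r$ for $q\le r<g'$. Both are allowed by Lemma~\ref{lem:plan}(1). Link the moved token to $\sigma_{g'}$, which is allowed by \eqref{eq:long}. In the new numbering, destination $r+1$ is linked to origin $r$ for all $f\le r<g'$, and destination $f$ to origin $g'$. This is again a single cycle, so $X$ and $Y$ can be merged.
\end{proof}

Next we show that a wide triple separates the instance. For a cut $z$, let $T(z)$ consist of
\begin{itemize}
\item the root,
\item the vertices holding both a processed and an unprocessed token, and
\item the vertices holding a processed token whose mate is unprocessed.
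\end{itemize}

\begin{definition}
A \emph{configuration} is a quadruple of cuts $y_0\le y_1\le y_2\le y_3$ such that at most $2d+3$ vertices of $T(y_3)$ hold no token between $y_0$ and $y_3$.
\end{definition}

Call $r\in\{0,\dots,m\}$ a \emph{stop} if $r\le3$, or $r=m$, or $B_{r-2}B_{r-1}B_r$ is wide.

\begin{lemma}\label{lem:stop}
If $r$ is a stop, then $(z_{r-3},z_{r-2},z_{r-1},z_r)$ is a configuration.
\end{lemma}

\begin{proof}
If $r\le3$, every processed token lies between $z_{r-3}$ and $z_r$. If $r=m$, then $T(z_r)=\{\rho\}$. In both cases only the root has to be counted.

Now let $B_{r-2}B_{r-1}B_r$ be wide, with first index $f$ and last index $g$. The processed tokens form prefixes of the two sorted orders, so at most two vertices hold both a processed and an unprocessed token. Apart from these and the root, every vertex to be counted holds a token that precedes the triple and whose mate follows the triple.

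Suppose that this token is the origin of job $j$. Then $s_j\le\sigma_f$ and $t_j\ge\tau_g\ge\sigma_f+e+1$, and hence
\[
\sigma_f+e+1-\ell\ \le\ s_j\ \le\ \sigma_f .
\]
This leaves at most $d$ slots for $s_j$. If the token is the destination of $j$, then $t_j\le\tau_f$ and $s_j\ge\sigma_g\ge\tau_f+e+1$, which likewise leaves at most $d$ slots for $t_j$. In total, we count at most $2d+3$ vertices.
\end{proof}

\subsection{An Exact Dynamic Programming Algorithm}

We build a sweep whose states are the configurations. The four cuts of a state delimit the last three blocks that have been chosen, and its active vertices are $T(y_3)$. In the start state, all four cuts are $(0,0)$. Every state with $y_3=(n,n)$ leads to the final state at no cost.

A transition from $(y_0,y_1,y_2,y_3)$ appends blocks in two phases.
\begin{enumerate}
\item Choose $h\ge0$. Form a segment from the next $h$ real destinations and the next $h$ real origins after $y_3$, and split it at all its closed gaps. The choice is permitted if every piece is a block. Append these pieces.
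\item Choose one or two further cuts in strictly increasing order. For each of them, append one of the cheapest blocks between the preceding cut and this one.
\end{enumerate}
The transition exists if the last four cuts form a configuration, and it leads to that configuration. Its cost is the number of dummy tokens appended. It adds the stars of the appended blocks, and the edge of every job whose second token has just been processed.

\medskip
\noindent\textbf{Correctness.} A non-root vertex that has received an edge holds a processed token. If it is not active, then all its tokens and their mates are processed, so it never receives an edge or becomes active again. Thus Definition~\ref{def:sweep} is satisfied. The vertices of each of the last three blocks are connected by a star, and at most $2d+3$ other vertices are active. The width is therefore at most $2d+6$.

An accepting path of cost $2p$ is a connected plan with $2p$ dummy tokens. By Lemma~\ref{lem:plan}(2), which does not need the plan to be sorted, it yields an order consuming at most $p$ units.

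It remains to find an accepting path of cost at most $2\cdot\opt$. Let $r<r'$ be consecutive stops of the fixed plan. By Lemma~\ref{lem:stop}, both give configurations. If $r'=r+1$, we take $h=0$ and treat $B_{r'}$ in the second phase. Otherwise none of $r+1,\dots,r'-1$ is a stop. By Lemma~\ref{lem:normal}, the blocks $B_{r+1},\dots,B_{r'-2}$, if there are any, have no dummy tokens, and the gaps between them are closed. The gaps inside them are open by Lemma~\ref{lem:plan}(1). So they are exactly the pieces of the first phase for a suitable $h$, and we treat $B_{r'-1}$ and $B_{r'}$ in the second phase.

In the second phase, we replace each block by the cheapest block with the same real tokens, taking the one with dummy tokens if and only if the original has any. Its star has the same vertices, and its cost is no larger. The resulting path is accepting and costs at most $2\cdot\opt$.

\medskip
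\noindent\textbf{Time Complexity.} There are $O(n^8)$ states, each with $O(n^5)$ transitions. By Lemma~\ref{lem:cost}, all of them can be constructed in polynomial time. Lemma~\ref{lem:sweep} with $w=2d+6$ and $N=O(n)$ now proves Theorem~\ref{thm:excess}.

\section{Crane Scheduling with Jobs Slightly Longer than the Buffer}
\label{sec:hard}

In this section, we show that the condition $\ell\le e$ cannot be relaxed by a constant factor unless $\mathrm{P}=\mathrm{NP}$, and that under ETH the exponents $O(k)$ and $O(d)$ have the right order.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, deciding whether $\opt=1$ is strongly NP-complete on instances with $\ell\le(1+\varepsilon)e$. Unless ETH fails, it cannot be decided on these instances in $2^{o(k)}n^{O(1)}$ time, nor in $2^{o(d)}n^{O(1)}$ time.
\end{theorem}

\subsection{An Intermediate Problem}

In the \emph{quadruple problem}, we are given a vertex set $V$ and a list of quadruples $(x_1,x_2,x_3,x_4)$ of not necessarily distinct vertices. For each quadruple we select either the \emph{middle} edge $x_2x_3$, or both \emph{outer} edges $x_1x_2$ and $x_3x_4$. The question is whether the selected edges can connect $V$. Conflicts between edges of a spanning tree are a known source of hardness, both in subtour patching \cite{gls,bdw} and in general \cite{darmann}. We need the following version, proved in Appendix~\ref{app:quad}.

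\begin{lemma}\label{lem:quad}
A 3-CNF formula with $N$ clauses can be transformed in polynomial time into an instance of the quadruple problem with $|V|=O(N)$ that is solvable if and only if the formula is satisfiable.
\end{lemma}

\subsection{Transformation to Crane Scheduling}

Let $V=\{1,\dots,W\}$, and let there be $Q$ quadruples. Put $H=2W+4$ and $e=\lceil2/\varepsilon\rceil H$. For the $i$-th quadruple we build a \emph{station} at $c_i=i(2e+H)$ with $H$ \emph{lanes}. Lane $r\in\{1,\dots,H\}$ has an origin at $c_i+r$ and a destination at
\[
\begin{cases}
c_i+r-e & \text{if } r\le W,\\
c_i+r+1-e & \text{if } r\in\{W+1,W+2\},\\
c_i+r-1+e & \text{if } r\in\{W+3,W+4\},\\
c_i+r+e & \text{if } r>W+4.
\end{cases}
\]
Let $1\le u\le H$. A destination at $c_i+u-e$ can be linked exactly to the origins of lanes $1,\dots,u$ of station $i$. A destination at $c_i+u+e$ can be linked exactly to those of lanes $u,\dots,H$.

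Consider a linking of all tokens. By induction from the two ends of a station, it links the destination of each lane $r\le W$ and each lane $r>W+4$ to the origin of the same lane. Among the four central lanes, a destination reaches just its own lane and the neighbouring ones. So the only freedom in a station is to exchange the links of lanes $W+2$ and $W+3$, or to perform any subset of the two exchanges $(W+1,W+2)$ and $(W+3,W+4)$.

We now pair the tokens into jobs. For each $v\in V$ we define a cyclic sequence of lanes, the \emph{route} of $v$. For $i=1,\dots,Q$, it visits lane $v$ of station $i$, and then those lanes $W+u$ of station $i$ for which the $u$-th entry of the $i$-th quadruple is $v$. After that, it visits lane $W+4+v$ of the stations $Q,Q-1,\dots,1$. Every lane lies on exactly one route. For every two cyclically consecutive lanes of a route, we create a job from the origin of the first to the destination of the second.

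A job within one station has length at most $e+H$. Any other job starts at some $c_i+r$ and ends at $c_{i+1}+u-e$ or at $c_{i-1}+u+e$, where $1\le r,u\le H$. Its length is $e+H\pm(u-r)\le e+2H$.

Without exchanges, the jobs and links form one cycle for each $v\in V$. The possible exchanges in a station correspond to the edges of its quadruple. If some exchanges produce a single cycle, then their edges connect $V$, and so does any selection containing them. Conversely, suppose that a selection connects $V$, and perform only the exchanges of a spanning tree. Each of them merges two different cycles, so a single cycle results.

Finally, we open the cycle. We replace the job from $c_1+W+5$ to $c_1+1-e$, which closes the route of vertex $1$, by the two jobs
\[
c_1+W+5\ \to\ c_1-e \qquad\text{and}\qquad c_1-2e-1\ \to\ c_1+1-e .
\]
Both have length at most $e+H$, and neither of the two new tokens can be linked to anything. An order consuming one unit must therefore begin with the second of these jobs, end with the first, and link all the old tokens. Hence $\opt=1$ if and only if the quadruple instance is solvable.

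We have $\ell\le e+2H\le(1+\varepsilon)e$, all slots are positive and polynomially bounded, and $d\le k=O(N)$. Membership in NP is clear. Under ETH, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in $2^{o(N)}$ time \cite{ipz}. This proves Theorem~\ref{thm:hard}.

\section{Conclusion}
\label{sec:concl}

We have reduced the running time for single-crane scheduling with energy saving from $O(n^{4k}k^{O(k)})$ to $2^{O(k)}n$ after sorting, and shown that the exponential part can be confined to the amount by which the longest job exceeds the buffer. The problem is polynomially solvable for $\ell\le e$ and NP-hard for $\ell\le ce$ with any constant $c>1$.

The polynomial in Theorem~\ref{thm:excess} has a high degree, which we have not tried to optimize. It would be useful to know whether the case $\ell\le e$ can be solved in near-linear time. Another question is whether the block structure survives when the stored energy decays gradually with the distance.

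\appendix

\section{Proof of Lemma~\ref{lem:euler}}
\label{app:euler}

\begin{proof}
Given an order consuming $p$ units, link every two consecutive jobs between which energy is saved. This gives $n-p$ links. They form $p$ paths with the jobs, and each path starts at an unlinked origin. So $G(M)$ is connected.

Conversely, let $G(M)$ be connected. Direct job edges from origin to destination and links from destination to origin. Direct the remaining edges from $\rho$ to unlinked origins, and from unlinked destinations to $\rho$. Every token contributes one incoming and one outgoing edge to its vertex, and $\rho$ has indegree and outdegree $n-|M|$. Hence there is an Euler circuit, and it can be found in linear time. Cutting it at $\rho$ gives $n-|M|$ sequences in which jobs and links alternate. Processing these sequences one after another consumes at most one unit for each.
\end{proof}

\section{Proof of Lemma~\ref{lem:sweep}}
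\label{app:sweep}

Call two partitions of a set $U$ \emph{complementary} if their finest common coarsening is $\{U\}$. We use the following result \cite[Theorem~3.7]{bckn}. Given a family $\mathcal A$ of partitions of $U$ with non-negative integer weights, one can compute in $|\mathcal A|\,2^{O(|U|)}$ time a subfamily $\mathcal A'$ of size at most $2^{|U|}$ such that, for every partition of $U$, the least weight of a complementary partition is the same in $\mathcal A'$ as in $\mathcal A$.

\begin{proof}
The \emph{trace} of a path from the start to $\nu$ is the partition of $T(\nu)$ according to connectivity by the edges added so far. We discard the path if some component formed by these edges has no active vertex, since such a component can never be joined to $\rho$. By condition~2 of Definition~\ref{def:sweep}, the trace and this test can be updated along a transition in $N^{O(1)}$ time.

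Consider a path to $\nu$ that is not discarded, and a continuation from $\nu$ to the final state. Their edge sets meet only in vertices of $T(\nu)$, and together they touch every non-root vertex. The concatenation is therefore accepting if and only if every component formed by the edges of the continuation meets $T(\nu)$, and the partition that these edges induce on $T(\nu)$ is complementary to the trace. Every trace is a coarsening of the given partition into classes. After contracting the classes, this becomes a condition on partitions of a set of size at most $w$.

We process the states in topological order. At $\nu$, we extend the paths stored at its predecessors, weight their traces by their costs, and store the at most $2^w$ paths that the cited result keeps.

We claim that whenever a path to $\nu$ and a continuation form an accepting path, some stored path of no greater cost does so with the same continuation. This is clear at the start state. Otherwise, apply the claim to the previous state of the path, with the last transition put in front of the continuation. This gives a suitable path among the extensions at $\nu$, and the reduction keeps one that is at least as good. At the final state, the claim gives the lemma.
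\end{proof}

\section{Proof of Lemma~\ref{lem:skeleton}}
\label{app:skeleton}

\begin{proof}
Let $M$ be a linking with $n-\opt$ links such that $G(M)$ is connected. In this proof, a \emph{component} is a component of $G(M)-\rho$. Every component holds an unlinked token. It also holds equally many origins and destinations, and equally many linked ones. Hence it holds both an unlinked origin and an unlinked destination. We reserve one such pair in each component. As the links of the skeleton, we take a spanning forest $F$ of the multigraph that the links of $M$ form on the vertices of $G$.

Replacing $M$ by $F$ does not change the components, so the skeleton is connected. The links of $M\setminus F$ join free tokens, so the completion has at least $|M|$ links. By Lemma~\ref{lem:euler}, it has exactly $n-\opt$. Property~1 holds by construction.

For property~2, a link with a token in $[x-3e,x+e]$ lies within $[x-4k,x+2k]$. This interval has at most $12k+2$ vertices, and so it contains at most $12k+1$ links of the forest $F$. At most $8k+2$ tokens in $[x-3e,x+e]$ are reserved. The total is at most $2(12k+1)+8k+2\le2K$.

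For property~3, let $S(y)=\sum_{u\le y}\alpha_u$ and $D(x)=\sum_{u\le x}\beta_u$, and mark the quantities of the empty skeleton by $\circ$. We first show that
\begin{equation}\label{eq:drift}
\bigl|\,(S(y)-D(x))-(S^\circ(y)-D^\circ(x))\,\bigr|\le K
\qquad\text{whenever } |x-y|\le e .
\end{equation}
The left side is the absolute difference between the number of used origins at slots up to $y$ and the number of used destinations at slots up to $x$. The used tokens come in pairs of an origin and a destination, namely the links of $F$ and the reserved pairs. A pair contributes only if exactly one of its tokens is counted. In that case, one token lies at a slot at most $x+e$, and the other at a slot larger than $x-e$.

Let $I=[x-2k,x+2k]$, which has at most $8k+2$ vertices. A contributing link lies within $I$, so there are at most $8k+1$ of them. The component of a contributing reserved pair lies neither entirely to the left nor entirely to the right of $I$. Its edges have length at most $k$, so it has a vertex in $I$. Hence at most $8k+2$ reserved pairs contribute. This proves \eqref{eq:drift}.

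Now put $h_x=S(x+e)-D(x)-\gamma_x$. The first equation of \eqref{eq:greedy} gives
\[
S(x+e)-D(x-1)-v_x=\max\{h_{x-1},\ S(x-e-1)-D(x-1)\},
\]
and the second then gives
\[
h_x=\min\Bigl\{\max\{h_{x-1},\ S(x-e-1)-D(x-1)\},\ \ S(x+e)-D(x)\Bigr\}.
\]
The same recurrence holds for the empty skeleton, and $h_x=h_x^\circ=0$ for $x\le-e$. A minimum or maximum changes by at most $K$ when each argument changes by at most $K$. By \eqref{eq:drift} and induction, $|h_x-h^\circ_x|\le K$ for all $x$. One more application of \eqref{eq:drift} yields $|\gamma_x-\gamma_x^\circ|\le2K$.
\end{proof}

\section{Proof of Lemma~\ref{lem:plan}}
\label{app:plan}

\begin{proof}
Call a permutation $\pi$ of the indices of a segment \emph{feasible} if $|\tau_q-\sigma_{\pi(q)}|\le e$ for all $q$. An \emph{inversion} is a pair $q<r$ with $\pi(q)>\pi(r)$. Exchanging the two images of an inversion preserves feasibility, because both $\sigma_{\pi(r)}-\tau_q$ and $\sigma_{\pi(q)}-\tau_r$ lie between $\sigma_{\pi(r)}-\tau_r$ and $\sigma_{\pi(q)}-\tau_q$.

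\medskip
1. Let $\pi$ be a feasible single cycle on $\{f,\dots,g\}$ with $f<g$. The indices $\pi^{-1}(g)$ and $g$ form an inversion. Exchanging their images fixes $g$ and leaves a feasible single cycle on $\{f,\dots,g-1\}$. The first index can be removed in the same way, and we repeat as needed. Intervals with one and with two indices give the two particular statements.

\medskip
2. The plan has $p$ dummy origins and $p$ dummy destinations, which we pair arbitrarily into dummy jobs. In every block, link $\tau_q$ to $\sigma_q$ for all $q$. The real and dummy jobs now form disjoint cycles. Build a multigraph with these cycles as vertices. For every gap inside a block, it has an edge joining the cycles through the two links at that gap. Choose a spanning forest.

The maximal runs of consecutive chosen gaps determine disjoint intervals of indices, each of which is a block by part~1. One interval at a time, replace its links by those of a feasible single cycle $\pi$. Since the chosen gaps form a forest, the replaced links lie on pairwise different cycles at that moment, and the replacement merges these cycles into one. In the end, every component of the multigraph has become one cycle. In particular, all tokens of a block of the plan lie on the same cycle.

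Delete the dummy jobs and their links, and let $M$ be the remaining linking. A real origin is unlinked only if it was linked to a dummy destination, so $n-|M|\le p$. A cycle either survives or breaks into paths that start at unlinked origins. In both cases, the vertices of its tokens lie in one component of $G(M)$; recall that the vertex of a dummy token is $\rho$. The same is then true of every block. As the plan is connected, so is $G(M)$, and Lemma~\ref{lem:euler} applies.

\medskip
3. An optimal order consists of $\opt$ paths of linked jobs. Close them into one tour by $\opt$ dummy jobs, each going from the slot where a path ends to the slot where the cyclically next path starts. Insert the dummy tokens into the two sorted orders. This gives a segment, on which the links of the tour define a feasible permutation $\pi$.

Add to $G$, for every cycle of $\pi$, a star on the vertices of the tokens whose indices lie in that cycle. The two tokens of each link of the tour belong to the same star. The tour passes through every token, including a dummy token, so the resulting graph is connected.

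As long as some inversion has its indices in two different cycles of $\pi$, exchange their images. This merges the two cycles, and it preserves both feasibility and the connectivity just described. When the process ends, every cycle $C$ of $\pi$ is an interval. Otherwise there is an index $u\notin C$ with $\min C<u<\max C$. Then $C$ contains an index $q<u$ with $\pi(q)>u$ and an index $r>u$ with $\pi(r)<u$. If $\pi(u)\ge u$, then $u$ and $r$ form an inversion, and if $\pi(u)<u$, then $q$ and $u$ do. Both are impossible. Thus the cycles of $\pi$ are the blocks of a sorted connected plan.
\end{proof}

\section{Proof of Lemma~\ref{lem:cost}}
\label{app:cost}

\begin{proof}
For a segment, let $c(q,r)=\max\{0,|\tau_q-\sigma_r|-e\}$. The segment is a block exactly if this cost matrix has a travelling salesman tour of cost zero. As $c$ is a convex function of $\tau_q-\sigma_r$, it is a Monge matrix: $c(q,r)+c(q',r')\le c(q,r')+c(q',r)$ for $q<q'$ and $r<r'$. Every Monge matrix has an optimal tour that is \emph{pyramidal}, meaning that it ascends from the first index to the last and descends through the remaining indices \cite{gls}.

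A segment with one index is a block if its two tokens can be linked. For longer segments, a pyramidal tour of cost zero can be built from left to right. After the first index, its destination and its origin are \emph{pending}. At each inner index $q$, we do one of the following.
\begin{itemize}
\item Link the pending destination to $\sigma_q$, and make $\tau_q$ the pending destination. This puts $q$ on the ascent.
\item Link $\tau_q$ to the pending origin, and make $\sigma_q$ the pending origin. This puts $q$ on the descent.
\end{itemize}
At the last index we make both links.

We generate the segment together with this tour. Each step appends one destination and one origin. Each of them is either the next real token between $z$ and $z'$ or a dummy token at a slot of $P$, and both lists must stay sorted. It suffices to remember the current cut, the slots of the last destination and the last origin, the slots of the two pending tokens, and whether a dummy token has been used. This gives a digraph of polynomial size, in which a step costs the number of dummy tokens it appends. Both tasks are shortest path problems in this digraph.
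\end{proof}

\section{Proof of Lemma~\ref{lem:quad}}
\label{app:quad}

\begin{proof}
Replace every occurrence of a variable by a new copy, and force the copies of each variable to be equal by a cycle of implications. Each copy now occurs three times, with both signs. After negating copies where necessary, every variable occurs twice positively and once negatively, and the formula still has size $O(N)$.

Create a vertex $o$ and one vertex for each clause. For a variable that occurs positively in the clauses $A$ and $B$ and negatively in the clause $C$, create new vertices $z,u_1,u_2,u_3,u_4$ and five quadruples, in this order:
\[
(u_1,o,A,A),\quad (u_1,o,C,u_2),\quad (u_2,C,z,u_3),\quad (u_3,z,o,u_4),\quad (u_4,o,B,B).
\]
Their middle edges are $oA$, $oC$, $Cz$, $zo$ and $oB$. Every outer edge is a loop or is incident with some $u_i$. The vertex $u_i$ has only one possible neighbour, and it is joined to it unless the quadruples $i$ and $i+1$ both select their middle edges. Hence a selection connects all vertices if and only if no two consecutive middle edges of a variable are selected, and the selected middle edges connect all vertices other than the $u_i$.

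Given a satisfying assignment, select the middle edges $oA$, $Cz$, $oB$ for each true variable and $oC$, $zo$ for each false variable, and select the outer edges in the other quadruples. Every clause is then adjacent to $o$, and every $z$ is adjacent to $o$ or to a clause.

Conversely, consider a selection that connects all vertices. For each variable, exactly one of $Cz$ and $zo$ is selected. So no clause reaches $o$ through a vertex $z$, and every clause must be adjacent to $o$. Set a variable to false if and only if its edge $oC$ is selected. In that case $oA$ and $Cz$ are not selected, so $zo$ is, and therefore $oB$ is not. Thus every selected edge between $o$ and a clause comes from a true literal of that clause, and the formula is satisfied.
\end{proof}

\end{document}
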